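# Sharp Learning Curves for Prophet Inequalities with Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prophet inequalities in which rewards are linear in observed features, the parameter is unknown, and rewards are seen only through noise. Kim and Perchet (2026) recover classical competitive ratios when the estimation error is negligible compared with the prophet's value. We ask for the best ratio when the error is a constant multiple $\varepsilon$ of that value. For a fixed i.i.d. feature distribution, the worst-case answer is exactly $1-\varepsilon/2$ when $\varepsilon\le2-\sqrt2$. For non-identical distributions with window access or offline samples, it is exactly $1/2-\varepsilon/4$ when $\varepsilon\le6-4\sqrt2$. For large $\varepsilon$, both ratios are of order $1/\varepsilon^2$, with constants independent of the dimension. This relies on the rewards being non-negative: for signed rewards, the ratio is zero once $\varepsilon\ge2$. For signed rewards with symmetric i.i.d. features, we determine the optimal ratio for every $\varepsilon$.

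## 1 Introduction

In a prophet inequality, a gambler inspects independent rewards one at a time and may keep only one. Its payoff is compared with the expected maximum, $\mathrm{OPT}$. With known distributions, a single threshold earns $\mathrm{OPT}/2$ (Samuel-Cahn, 1984), and i.i.d. rewards allow at least $(1-1/e)\mathrm{OPT}$ (Hill and Kertz, 1982).

Kim and Perchet (2026) introduced a version with learning. Rewards have the form $x_i^\top\theta$ with $\theta\in\mathbb R^d$ unknown, and the gambler sees the feature $x_i$ and a noisy reward. Suppose that the noise level is $\sigma$, that $\|x_i\|^2\le L$, and that $\mathbb E[x_ix_i^\top]\succeq\lambda I$. After $\ell$ observations, the scale of the estimation error is

$$\Delta_\ell=\sigma\sqrt{\frac{Ld}{\lambda\ell}}.$$

Their lower-confidence-bound (LCB) policies attain the ratios $1-1/e$ and $1/2$, the latter with window access or offline samples. Both results assume a non-degeneracy condition that forces $\Delta_\ell/\mathrm{OPT}\to0$.

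**Stopping before the rewards are learned.** We study the optimal ratio as a function of the relative error $\varepsilon=\Delta_\ell/\mathrm{OPT}$. For small $\varepsilon$, this function tells us how much data a target ratio requires. For large $\varepsilon$, confidence intervals are wider than the rewards, and additive error bounds say nothing. It is then unclear whether any ratio independent of $d$ is possible. Both regimes are governed by

$$\psi(\varepsilon)=\begin{cases}1-\varepsilon/2,&\varepsilon\le1,\\[2pt] 1/(1+\varepsilon^2),&\varepsilon\ge1.\end{cases}$$

**Summary of Contributions.**

- **The i.i.d. curve.** The ratio $\psi(\varepsilon)$ is attainable for every $\varepsilon$. It is exactly optimal for $\varepsilon\le2-\sqrt2$ and within a universal constant of optimal for all $\varepsilon$.
- **The role of non-negativity.** If rewards may be negative, the optimal ratio is zero for $\varepsilon\ge2$. If the features are symmetric, it is exactly $\psi(\varepsilon)$ for all $\varepsilon$.
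- **Window size and offline samples.** For non-identical distributions, $\psi(\varepsilon)/2$ is attainable, exactly optimal for $\varepsilon\le6-4\sqrt2$, and always of the optimal order. This identifies the required window size, including its leading constant.

## 2 Related Work

**Prophet Inequalities with Noise or Unknown Distributions.** Assaf, Goldstein and Samuel-Cahn (1998) study noisy observations against a prophet who also sees only noisy data. Correa et al. (2019) and Rubinstein, Wang and Weinberg (2020) study unknown distributions with exact observations. Kim, Grebennikova and Perchet (2026) attain full-information limits in parametric families.

The closest work is Kim and Perchet (2026), from which we take the model and the Explore-then-Decide framework. Their ratios lose

$$O\Big(\mathrm{OPT}^{-1}\sqrt{L(\sigma^2d+S)\log(Ln)/(\lambda\ell)}\Big),\qquad S\ge\|\theta\|^2.$$

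We remove $S$ and the logarithm, find the optimal constant, and treat the range in which this loss exceeds one.

**Linear Decisions from Little Data.** In offline linear bandits, additive loss of order $\Delta_\ell$ is known to be minimax optimal up to logarithmic factors (Li, Ma and Srebro, 2022). Those results do not give the constant, or a positive ratio for large $\varepsilon$. Regularized or randomized decisions have been proposed for scarce data by Gupta and Rusmevichientong (2021), Petrik et al. (2023), and Zhang et al. (2024). Our projection rule is of this kind, and our contribution to it is the sharp analysis. Deshpande and Montanari (2013) obtain constant-factor results for data-poor linear bandits with a Gaussian prior and a well-spread action set. We make neither assumption.

**Techniques.** Our main proof reveals a Gaussian observation gradually. This is the stochastic localization of Eldan (2013), in the interpretation of El Alaoui and Montanari (2022). Its trace inequalities are related to those of Russo and Van Roy (2016). Our exact upper bounds use the random spherical codes of Shannon (1959). They rest on the known phenomenon that a random code above capacity is as hard to estimate as a Gaussian vector (Merhav, Guo and Shamai, 2010). We prove the form that we need.

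## 3 Problem Statement

Features $x_i\sim\mathcal D_{x,i}$, $i\in[n]$, are independent and have known distributions on $\mathbb R^d$. The reward is $X_i=x_i^\top\theta$. At stage $i$, the gambler sees $x_i$ and $y_i=X_i+\eta_i$. The noise is i.i.d., centered, $\sigma$-sub-Gaussian, and independent of the features. A randomized policy accepts an index $\tau\in[n+1]$, where $X_{n+1}=0$. We write $\mathrm{OPT}=\mathbb E[\max_{i\le n+1}X_i]$.

**Assumption 3.1.** For all $i$, $\|x_i\|^2\le L$ almost surely and $\mathbb E[x_ix_i^\top]\succeq\lambda I$, where $\lambda>0$.

**Assumption 3.2.** For all $i$, $X_i\ge0$ almost surely.

Both assumptions are made by Kim and Perchet (2026). We drop the second only in Theorem 4.4.

With $d,L,\lambda,\sigma$ fixed, the *ratio at level $\varepsilon$* of a sequence of policies is

$$\liminf_{n\to\infty}\ \inf\left\{\frac{\mathbb E[X_\tau]}{\mathrm{OPT}}\ :\ \mathrm{OPT}\ge\frac{\Delta_\ell}{\varepsilon}\right\}.$$

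The infimum is over the permitted parameters and noise laws. Policies know $L,\lambda,\sigma,\varepsilon$. The *optimal ratio* is obtained by taking the supremum over policies, and then the infimum over $d,L,\lambda,\sigma$ and the feature distributions. We consider three settings.

- For $\rho_{\rm iid}(\varepsilon)$, all features have one distribution $\mathcal D_x$, which does not depend on $n$, and $\ell=n$.
- For $\rho_{\rm win}(\varepsilon)$, the distributions may depend on $i$ and $n$. At every time $i$, the gambler may accept any stage in $[i-\ell,i]$.
- For $\rho_{\rm off}(\varepsilon)$, the distributions may depend on $i$ and $n$, and there is no window. The gambler first receives an independent feature and noisy reward from each of $\ell$ prescribed stages.

In the last two settings, $\ell=\ell_n$ is any sequence with $\ell_n\to\infty$ and $\ell_n=o(n)$.

**Notation.** For a non-empty compact convex set $K$, let $h_K(\theta)=\max_{z\in K}\theta^\top z$, and let $\Pi_K$ be the Euclidean projection onto $K$.

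## 4 The i.i.d. Setting

### 4.1 Explore-then-Decide with Projection

#### 4.1.1 Strategy

**Exploration.** From the first $\ell$ stages, compute $V=\sum_{i\le\ell}x_ix_i^\top$ and $\hat\theta=V^{-1}\sum_{i\le\ell}y_ix_i$. For $\delta\in(0,1)$, define

$$\mathcal E=\{V\succeq(1-\delta)\lambda\ell I\},\qquad \zeta=d\,e^{-\delta^2\lambda\ell/(2L)}.$$

The matrix Chernoff bound gives $\mathbb P(\mathcal E^c)\le\zeta$ (Tropp, 2015, Theorem 5.1.1).

**Decision with a Target Feature.** The payoff depends on a policy only through the mean of the accepted feature, so we choose this mean directly. For an acceptance rate $p\in(0,1]$, the available means are

$$K_p=\Big\{\tfrac1p\,\mathbb E[q(x)x]\ :\ q:\mathbb R^d\to[0,1],\ \mathbb E[q(x)]=p\Big\}.$$

This set is convex and lies in the ball of radius $\sqrt L$. It is compact because the feasible functions $q$ form a weak\* compact set.

> **Algorithm 1: Explore-then-Decide with Projection**
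>
> 1. Observe $\ell$ stages. If $\mathcal E$ fails, accept nothing.
> 2. Set $\hat z=\Pi_{K_p}\big(L\sqrt{1-\delta}\,\hat\theta/\Delta_\ell\big)$, and take a function $q$ representing $\hat z$.
> 3. At each later stage $i$, stop with probability $q(x_i)$.

#### 4.1.2 Theoretical Analysis

The first guarantee holds at every horizon, so $\mathcal D_x$ may depend on $n$ (proof in Appendix A.1).

**Theorem 4.1.** *Algorithm 1 satisfies*

$$\mathbb E[X_\tau]\ge\big(1-(1-p)^{n-\ell}\big)\left((1-\zeta)\,h_{K_p}(\theta)-\frac{\Delta_\ell}{2\sqrt{1-\delta}}\right).$$

*For $p=1/n$, we have $h_{K_p}(\theta)\ge\mathrm{OPT}$.*

### 4.2 Stopping When the Error Exceeds the Reward

When $\varepsilon>1$, ranking features by estimated reward can fail completely. Let the features be $e_1$ and the unit vectors orthogonal to it. Let $\theta=e_1$ and $\hat\theta\sim\mathcal N(\theta,\varepsilon^2I/d)$. For large $d$, the best orthogonal feature has estimated reward about $\varepsilon$, so it outranks $e_1$, although its true reward is zero. Subtracting a confidence width proportional to $\|x\|$ does not change this ranking.

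A better choice of target always exists (proof in Appendix A.2).

**Proposition 4.2.** *Let $K$ be a possibly random non-empty compact convex subset of the ball of radius $\sqrt L$ in $\mathbb R^d$, with a law that does not depend on $\theta$. Let $Y\sim\mathcal N(\theta,s^2I)$ be independent of $K$. Put $D=s\sqrt{Ld}$ and fix $0<r\le D$. Let $\Theta$ be a set of parameters satisfying $\mathbb E[h_K(\theta)]\ge r$. Suppose that either*

*(a) every $\theta\in\Theta$ is almost surely non-negative on $K$, or*

*(b) $K=-K$ almost surely.*

*Then there is one rule $\hat z(K,Y)\in K$ such that*

$$\mathbb E[\theta^\top\hat z]\ge\frac{r^2}{r^2+D^2}\,\mathbb E[h_K(\theta)]\qquad\text{for all }\theta\in\Theta.$$

For $\varepsilon>1$, we use this rule in place of the projection. This gives the guarantee in our main theorem (proof in Appendix A.3).

**Theorem 4.3.** *For every $\varepsilon>0$,*

$$\psi(\varepsilon)\le\rho_{\rm iid}(\varepsilon)\le 2400/\varepsilon^2.$$

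*For $\varepsilon\le2-\sqrt2$, we have $\rho_{\rm iid}(\varepsilon)=1-\varepsilon/2$. If $\mathcal D_x$ may depend on $n$, the ratio $\psi(\varepsilon)/6$ is still attainable.*

The upper bounds hold even if the gambler sees all $n$ observations before choosing. The next result shows what non-negativity contributes (proof in Appendix A.4).

**Theorem 4.4.** *Drop Assumption 3.2 from the definition of $\rho_{\rm iid}$. The optimal ratio is then $0$ for every $\varepsilon\ge2$. If $x$ and $-x$ are also required to have the same distribution, the optimal ratio is exactly $\psi(\varepsilon)$ for every $\varepsilon>0$.*

## 5 Non-Identical Distributions

**Window Access.** Let $\mathbb E'$ denote expectation over the features with $x_1,\dots,x_\ell$ held fixed. After exploration, replace $K_p$ by

$$K=\Big\{\sum_{i=1}^n\mathbb E'[q_i(x_i)x_i]\ :\ 0\le q_i\le1,\ \sum_{i=1}^n\mathbb E'[q_i(x_i)]\le1\Big\}.\tag{1}$$

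This is again a compact convex subset of the ball of radius $\sqrt L$. We implement the target with the rounding of Alaei (2014).

> **Algorithm 2: Projection with Window Access**
>
> 1. Observe $\ell$ stages. If $\mathcal E$ fails, accept nothing.
> 2. Set $\hat z=\Pi_K\big(L\sqrt{1-\delta}\,\hat\theta/\Delta_\ell\big)$, and take functions $(q_i)$ representing $\hat z$.
> 3. For $i=1,\dots,n$, stop at $i$ with probability $q_i(x_i)\big/\big(2-\sum_{j<i}\mathbb E'[q_j(x_j)]\big)$. The first $\ell$ indices are handled in one window access.

**Offline Samples.** Here $V$ and $\hat\theta$ are computed from the samples, and $\mathbb E'$ is the unconditional expectation.

The following results are proved in Appendices A.5 and A.6.

**Theorem 5.1.** *With window access or offline samples, Algorithm 2 satisfies*

$$\mathbb E[X_\tau]\ge\frac12\Big(1-\frac{L\zeta}{\lambda}\Big)\mathrm{OPT}-\frac{\Delta_\ell}{4\sqrt{1-\delta}}.$$

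**Theorem 5.2.** *Let $\rho$ be $\rho_{\rm win}$ or $\rho_{\rm off}$. For every $\varepsilon>0$,*

$$\psi(\varepsilon)/2\le\rho(\varepsilon)\le2400/\varepsilon^2.$$

*For $\varepsilon\le6-4\sqrt2$, we have $\rho(\varepsilon)=1/2-\varepsilon/4$.*

**Remark 5.3.** Fix $0<\alpha<3/2-\sqrt2$. In the asymptotic sense of Section 3, the ratio $1/2-\alpha$ is attained with window size or sample count

$$\ell=\frac{\sigma^2Ld}{16\,\lambda\,\alpha^2\,\mathrm{OPT}^2},$$

and $16$ cannot be replaced by a larger constant. In this range, unlimited use of the window gives the same worst-case ratio as a single access.

## 6 Conclusion

With non-negative linear rewards, every finite relative error permits a competitive ratio independent of the dimension. We found the order of this ratio at all error levels and its exact value on an explicit interval. For symmetric signed i.i.d. rewards, we found the entire curve.

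The exact non-negative curves outside the stated intervals remain open. Our upper bounds let the horizon grow before the dimension, so shorter horizons may admit better ratios. The rule for $\varepsilon>1$ comes from a minimax argument, and we do not claim that it is efficiently computable.

## A Appendix

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $K$ be a non-empty compact convex subset of the ball of radius $\sqrt L$. Suppose that $\mathbb E\hat\theta=\theta$ and $L\,\mathbb E\|\hat\theta-\theta\|^2\le D^2$. Then $\hat z=\Pi_K(L\hat\theta/D)$ satisfies $\mathbb E[\theta^\top\hat z]\ge h_K(\theta)-D/2$.*

*Proof.* Rescale so that $L=1$, and let $z^*\in K$ attain $h_K(\theta)$. The projection satisfies $\langle\hat\theta-D\hat z,z^*-\hat z\rangle\le0$. Hence

$$\langle\theta,z^*-\hat z\rangle\le D\langle\hat z,z^*-\hat z\rangle+\langle\hat\theta-\theta,\hat z-z^*\rangle.$$

Put $\bar z=\mathbb E\hat z$ and $w=\mathbb E\|\hat z-\bar z\|^2$. By unbiasedness and Cauchy–Schwarz, the right side has expectation at most

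$$D\langle\bar z,z^*-\bar z\rangle+D(\sqrt w-w)\le D/4+D/4.\qquad\square$$

Condition on exploration features for which $\mathcal E$ holds. Then $\hat\theta$ is unbiased, with mean squared error at most $\sigma^2\operatorname{tr}V^{-1}$. Lemma A.1 therefore applies with $D=\Delta_\ell/\sqrt{1-\delta}$. Given all exploration data, the expected payoff is

$$\sum_{j=0}^{n-\ell-1}(1-p)^j\,p\,\theta^\top\hat z=\big(1-(1-p)^{n-\ell}\big)\theta^\top\hat z.\tag{2}$$

Taking expectations proves the first claim.

For the second, let $i^*\in[n]$ be the prophet's index, with uniform tie-breaking. The function $q(x)=\mathbb P(i^*=1\mid x_1=x)$ has mean $1/n$ and represents $\mathbb E[x_{i^*}]$. $\square$

### A.2 Proof of Proposition 4.2

Rescale so that $L=r=1$. Put $T=1+D^{-2}\in(1,2]$, so that $s^{-2}=d(T-1)$.

**A Bayesian inequality.** Fix $K$ and a finitely supported prior on $\theta$. Let $z=z(\theta)\in K$ attain $h_K(\theta)$, and put $H=\mathbb E[\theta^\top z]$. We show that if $\langle\mathbb Ez,\mathbb E\theta\rangle\ge0$, then

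$$H-\mathbb E\big[h_K(\mathbb E[\theta\mid Y])\big]\le\frac1T+\frac{2-T}{T^2}(H-1).\tag{3}$$

Let $\beta=(T-1)/N$ for a large integer $N$. Observing $Y$ is equivalent to observing $N$ copies of $\sqrt{d\beta}\,\theta+g$, with independent standard Gaussian vectors $g$, because their sum is sufficient. We reveal parts of these copies in turn.

Before each step, work in an orthonormal basis that diagonalizes the current posterior covariance of $\theta$. Under that posterior, define

$$s_j=\operatorname{Var}(\theta_j),\quad c_j=\operatorname{Cov}(z_j,\theta_j),\quad U=\sum_jc_j,\quad W=\sum_j\operatorname{Var}(z_j).$$

Of the next copy, reveal only the coordinates in $J=\{j:c_j>0\}$. Put

$$A=d\sum_{j\in J}c_js_j,\qquad B=d\sum_{j\in J}c_j^2.$$

We have $U\le\sum_{J}c_j$, and $c_j^2/s_j\le\operatorname{Var}(z_j)$ for $j\in J$. Hölder's inequality, applied to $c_j=(c_js_j)^{1/3}(c_j^2/s_j)^{1/3}\cdot1$, gives $U\le(AW)^{1/3}$. Cauchy–Schwarz gives $U\le\sqrt B$. By the AM–GM inequality, for every $t>0$,

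$$A\ge\frac{3U}t-\frac Wt-\frac1{t^2},\qquad B\ge\frac{2U}t-\frac1{t^2}.\tag{4}$$

The new observation tilts the posterior by a log-likelihood of size $O(\sqrt\beta(1+\|g\|))$. If $f$ is a coordinate of $z$ or $\theta$, Taylor's formula shows that its posterior mean changes by

$$\sqrt{d\beta}\sum_{j\in J}\operatorname{Cov}(f,\theta_j)\,g_j+O\big(\beta(1+\|g\|^2)\big).$$

The remainder is uniform over posteriors, since second derivatives of a tilted mean are third cumulants of bounded variables. Its constant depends only on $d$ and the support of the prior.

By the law of total covariance, the expected decrease of $U$ in this step is

$$d\beta\sum_i\sum_{j\in J}\operatorname{Cov}(z_i,\theta_j)\operatorname{Cov}(\theta_i,\theta_j)+O(\beta^{3/2})=\beta A+O(\beta^{3/2}).$$

Likewise, the expected decrease of $W$ is

$$d\beta\sum_i\sum_{j\in J}\operatorname{Cov}(z_i,\theta_j)^2+O(\beta^{3/2})\ge\beta B-O(\beta^{3/2}).$$

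Let $u(1+k\beta)$ and $w(1+k\beta)$ be the expectations of $U$ and $W$ after $k$ steps, and interpolate linearly on $[1,T]$. Set $a(t)=u(t)-1/t$ and $b(t)=w(t)-1/t$. By (4), outside the grid points,

$$ta'\le-3a+b+O(\sqrt\beta),\qquad tb'\le-2a+O(\sqrt\beta).$$

Consider the potential

$$F(t)=t(2t-T)\,a(t)+t(T-t)\,b(t).$$

Both coefficients are non-negative on $[1,T]$, since $T\le2$. Therefore

$$F'\le(4t-T)a+(T-2t)b+(2t-T)(b-3a)-2(T-t)a+O(\sqrt\beta)=O(\sqrt\beta).$$

Initially, $u(1)=H-\langle\mathbb Ez,\mathbb E\theta\rangle\le H$ and $w(1)\le1$. Integrating gives

$$T^2\big(u(T)-1/T\big)\le(2-T)(H-1)+O(\sqrt\beta).$$

The final posterior mean $\bar z$ of $z$ lies in $K$, and $\mathbb E[\theta^\top\bar z]=H-u(T)$. Since $Y$ is sufficient, this payoff is at most $\mathbb E[h_K(\mathbb E[\theta\mid Y])]$. Letting $N\to\infty$ proves (3).

**From priors to one rule.** Take any finitely supported prior on $\Theta$. In case (a), inequality (3) applies for almost every $K$. Its right side is affine in $H$, so we may average over $K$. The average $\bar H$ of $H$ is at least $1$, and $(2-T)/T^2\le1/T$. Thus the Bayes rule earns at least $(1-1/T)\bar H$.

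In case (b), apply this argument to the symmetrized prior, which has $\mathbb E\theta=0$. Replace the resulting rule by $(\hat z(K,Y)-\hat z(K,-Y))/2\in K$. This earns the same payoff under the original prior.

The measurable rules with values in $K$ form a convex, weak\* compact subset of $L^\infty$, taken with respect to the law of $K$ times Lebesgue measure. For each $\theta$, the payoff is linear and weak\* continuous in the rule. The minimax theorem therefore gives, for each finite subset of $\Theta$, a rule earning at least $(1-1/T)\mathbb E[h_K(\theta)]$ at all its points. Compactness gives one rule for all of $\Theta$. Finally, $1-1/T=r^2/(r^2+D^2)$. $\square$

### A.3 Proof of Theorem 4.3

#### The guarantee

We first reduce sub-Gaussian noise to Gaussian noise.

**Lemma A.2.** *Fix $d,L,\lambda,\sigma,\delta$, and let $s^2=\frac{(1+\delta)\sigma^2}{(1-\delta)\lambda\ell}$. There is a randomized statistic $Y$ of the exploration data whose law, given features in $\mathcal E$, is within $o(1)$ of $\mathcal N(\theta,s^2I)$ in total variation as $\ell\to\infty$. The bound is uniform over these features, $\theta$, and the noise law.*

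*Proof.* Let $\hat v$ be the smaller of $\sigma^2$ and the mean squared least-squares residual. Obtain $Y$ by adding to $\hat\theta$ a centered Gaussian vector with covariance $s^2I-\hat vV^{-1}$. The law of $Y-\theta$ does not depend on $\theta$.

Take any sequence of feature arrays in $\mathcal E$ and noise laws. Pass to a subsequence on which $\ell V^{-1}\to Q$ and the noise variance tends to $v$. Fourth moments of the noise are uniformly bounded, and $\|\sqrt\ell\,V^{-1}x_i\|=O(\ell^{-1/2})$. Hence $\hat v\to v$ in probability, and Lyapunov's central limit theorem gives $\sqrt\ell(\hat\theta-\theta)\Rightarrow\mathcal N(0,vQ)$.

The added covariance, multiplied by $\ell$, has eigenvalues between two positive constants. So the density of $\sqrt\ell(Y-\theta)$ at any point is the expectation of a bounded continuous function of $(\sqrt\ell(\hat\theta-\theta),\ell\hat vV^{-1})$. It converges to the density of $\mathcal N(0,\ell s^2I)$, where $\ell s^2$ is constant. Scheffé's lemma completes the proof. $\square$

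Since $|X_1|\le\sqrt L\|\theta\|$, we have

$$\mathrm{OPT}\ge\mathbb E X_1\ge\frac{\mathbb E X_1^2}{\sqrt L\|\theta\|}\ge\frac{\lambda\|\theta\|}{\sqrt L}.\tag{5}$$

Thus an error of $o(1)\|\theta\|$ does not affect the limiting ratio.

Take $p=n^{-1/2}$ and explore for $\ell=n-\lceil n^{2/3}\rceil$ stages. The prefactor in (2) tends to $1$, and $\Delta_\ell/\Delta_n\to1$.

Cover the support of $\mathcal D_x$ by finitely many balls of radius $\alpha$ and positive mass. Once $p$ is below all these masses, we may take $q$ proportional to the indicator of any one ball. Hence $h_{K_p}(\theta)\ge\mathrm{OPT}-2\alpha\|\theta\|$. As $\alpha$ is arbitrary, (5) gives $h_{K_p}(\theta)\ge(1-o(1))\mathrm{OPT}$ uniformly in $\theta$.

For $\varepsilon\le1$, Theorem 4.1 now gives $1-\varepsilon/2$ as $\delta\downarrow0$.

For $\varepsilon>1$, use the rule of Proposition 4.2 with

$$r=(1-\delta)\Delta_\ell/\varepsilon,\qquad D^2=\frac{1+\delta}{1-\delta}\Delta_\ell^2,$$

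and apply it to the statistic of Lemma A.2. The event $\mathcal E^c$ and the total variation error cost $o(1)\|\theta\|$. Letting $\delta\downarrow0$ gives $1/(1+\varepsilon^2)$.

If $\mathcal D_x$ depends on $n$, take $p=1/n$ and explore for $\lfloor n/2\rfloor$ stages. The same arguments give $(1-e^{-1/2})\psi(\sqrt2\varepsilon)$. This exceeds $\psi(\varepsilon)/6$, because $\psi(\sqrt2\varepsilon)\ge\psi(\varepsilon)/2$.

#### The exact upper bound

All hard instances use $\mathcal N(0,\sigma^2)$ noise.

**Lemma A.3.** *Suppose that only the component $\theta'$ of $\theta$ in a subspace is unknown. Let $G$ be the design matrix restricted to that subspace, with $G^\top G\preceq\Lambda I$. Then the noisy rewards can be simulated from the features and one observation $Y'\sim\mathcal N(\theta',\sigma^2I/\Lambda)$.*

*Proof.* Add to $GY'$ the known part of the rewards and independent Gaussian noise of covariance $\sigma^2(I-GG^\top/\Lambda)$. $\square$

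**Lemma A.4.** *Fix $\gamma,\delta>0$ and put $\kappa=\gamma/(1+\gamma)$. For all large $m$, there are unit vectors $v_1,\dots,v_N\in\mathbb R^m$ and a non-empty set $\mathcal J\subseteq[N]$ with the following properties.*

*(i) For $j\in\mathcal J$, we have $\|v_j\|_\infty\le m^{-1/3}$ and $\min_i\langle v_i,v_j\rangle\ge-\sqrt\kappa-\delta$.*

*(ii) Let $J$ be uniform on $\mathcal J$, and let $Y=\sqrt{\gamma m}\,v_J+g$ with $g$ standard Gaussian. If a randomized rule uses $Y$ to choose an event $C$ and a vector $\hat v\in\{\pm v_i\}$, then*

$$\mathbb E\big[\mathbf 1_C(\langle\hat v,v_J\rangle-\kappa)\big]\le\delta.$$

*Proof.* Choose $\sqrt\kappa<a<a'<\min\{1,\sqrt\kappa+\delta/4\}$. For fixed $t\in(0,1)$, a uniform unit vector has first coordinate above $t$ with probability $(1-t^2)^{m/2+o(m)}$. Draw $N=\lceil e^{Rm}\rceil$ independent uniform unit vectors, where

$$-\tfrac12\log(1-a^2)<R<-\tfrac12\log(1-a'^2).$$

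For now, let $J$ be uniform on $[N]$. Union bounds show that $J$ satisfies (i) with probability $1-o(1)$.

Put $a_i=\langle v_i,Y\rangle/\|Y\|$. Then $a_J\to\sqrt\kappa$ in probability, and the other vectors are independent of $Y$. Thus $\max_i|a_i|\le a'$ with probability $1-o(1)$, and the number of indices with $a_i>a_J$ tends to infinity in probability.

Given the vectors and $Y$, the posterior probability $p_i$ of index $i$ increases with $a_i$. It follows that

$$\mathbb E\sum_ip_i^2=\mathbb E\,p_J\to0.$$

Let $v_i^\perp$ be the component of $v_i$ orthogonal to $Y$. Changing the sign of any one $v_i^\perp$ preserves the joint law and all the $p_i$. The cross terms therefore vanish in expectation, and $\mathbb E\|\sum_ip_iv_i^\perp\|^2\le\mathbb E\sum_ip_i^2\to0$. Consequently,

$$Z:=\max_k\Big|\Big\langle v_k,\sum_ip_iv_i\Big\rangle\Big|\le\max_ia_i^2+\Big\|\sum_ip_iv_i^\perp\Big\|$$

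satisfies $\mathbb E(Z-\kappa)_+\le\delta/2+o(1)$.

For large $m$, we can fix vectors for which $\mathbb E(Z-\kappa)_++3\,\mathbb P(J\text{ violates (i)})\le\delta$, taking $\delta<1$ without loss of generality. Let $\mathcal J$ consist of the indices satisfying (i). Before conditioning on $J\in\mathcal J$, the expectation in (ii) is at most $\mathbb E(Z-\kappa)_+$. Its integrand lies in $[-2,1]$, so conditioning changes it by at most $3\,\mathbb P(J\notin\mathcal J)$. $\square$

**The instance.** We take limits in the order $n\to\infty$, $d\to\infty$, $\delta\downarrow0$. Let $d=m+1$ and $\nu=d^{-1/4}$. For a constant $b$ chosen below, set

$$\theta=r\,(b/\nu,\ v_J),\qquad r=(1-\delta)\sqrt\gamma\,\Delta_n,$$

where $J$ is uniform on $\mathcal J$. We use three kinds of features; the third appears only in Appendix A.6.

| Kind | Feature | Reward divided by $r$ |
|---|---|---|
| Candidate | $(\nu,v_i)$ | $b+\langle v_i,v_J\rangle$ |
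| Background | $(\nu^2,\pm e_k)$ | $b\nu\pm v_{J,k}=O(\nu)$ |
| Long shot | $(1,0)$ | $b/\nu$ |

If $b\ge\sqrt\kappa+\delta$, property (i) makes all rewards non-negative for large $d$.

Let $\mathcal D_x$ draw a uniform candidate with probability $d^{-2}$ and a uniform background feature otherwise. Assumption 3.1 holds with $L=1+\nu^2$ and $\lambda=(1-d^{-2})/d$. Hence $\Delta_n^2=(1+o_d(1))\sigma^2d^2/n$.

On the last $m$ coordinates, the second-moment matrix is at most $(1/m+d^{-2})I$. Put

$$\Lambda=\frac{\gamma m\sigma^2}{r^2}=\frac{1+o_d(1)}{(1-\delta)^2}\cdot\frac nd.$$

For large fixed $d$, the law of large numbers shows that the hypothesis of Lemma A.3 holds with probability tending to $1$. On that event, the data can be simulated from the observation $Y$ of Lemma A.4. The complementary event costs $o_n(1)r$.

Apply (ii) to the event that a candidate is accepted. Every policy has average payoff at most

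$$r\big((b+\kappa)_++\delta+O(\nu)+o_n(1)\big).$$

Candidate $J$ appears with probability tending to $1$, so $\mathrm{OPT}\ge r(1+b-o_n(1))$. Choose $b$ by

$$1+b=\frac{1+\delta}{(1-\delta)\sqrt\gamma\,\varepsilon}.\tag{6}$$

Then $\mathrm{OPT}\ge\Delta_n/\varepsilon$ for large $n$, and the ratio at level $\varepsilon$ is at most

$$\frac{(b+\kappa)_++\delta+O(\nu)}{1+b}.\tag{7}$$

Take $\gamma=1$, so that $\kappa=1/2$. For $\varepsilon\le2-\sqrt2$, equation (6) gives $b\ge1/\sqrt2+\delta$, so Assumption 3.2 holds. The limit of (7) is $1-\varepsilon/2$.

#### The upper bound for large $\varepsilon$

We may assume $\varepsilon^2>2400$. Identify $\mathbb R^d$, $d=M^2$, with the Hermitian $M\times M$ matrices under the trace inner product. Put $k=\lceil800M/\varepsilon^2\rceil$ and $\mu=k/M$, so that $\mu\le1/2$ for large $M$.

A feature is $P/\sqrt k$, where $P$ is a uniformly random orthogonal projection of rank $k$. Its norm is $L=1$, and its component along $I/\sqrt M$ is $\sqrt\mu$. Unitary conjugation acts irreducibly on the traceless Hermitian matrices. The traceless component is therefore centered and isotropic, with variance

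$$\frac{1-\mu}{d-1}\in\Big[\frac1{2d},\frac1d\Big)$$

in each direction. We take $\lambda=1/(2d)$.

Draw independent uniform unit vectors $u_1,\dots,u_k\in\mathbb C^M$, and let

$$\theta=\frac r{\sqrt k}\sum_{j=1}^ku_ju_j^*,\qquad r=\frac{2\Delta_n}\varepsilon.$$

The reward of $P$ is $\frac rk\sum_ju_j^*Pu_j\in[0,r]$. It equals $r$ when the range of $P$ contains every $u_j$. Since balls of equal radius have equal positive probability, $\mathrm{OPT}/r\to1$ uniformly over these parameters. In particular, $\mathrm{OPT}\ge\Delta_n/\varepsilon$ for large $n$.

The trace of $\theta$ is known. With probability tending to $1$, Lemma A.3 applies to the traceless component with $\Lambda=2\lambda n$. We may thus replace the noisy rewards by $Y=\theta+sG$, where $s^2=\Delta_n^2/(2d)$ and $G$ is a standard Gaussian Hermitian matrix.

Fix $j$, and condition on $Y$ and all $u_i$ with $i\ne j$. The posterior density of $u_j$ is proportional to $\exp(u^*Au)$, where

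$$A=\beta^2u_ju_j^*+\beta G,\qquad\beta^2=\frac{r^2}{s^2k}=\frac{8M}{\varepsilon^2\mu}\le\frac M{100}.$$

The matrix $A$ is determined by the conditioning variables. We use the fact that $\|G\|_{\rm op}/\sqrt M\to2$ in probability (Anderson, Guionnet and Zeitouni, 2010). It implies that, with probability $1-o_M(1)$,

$$\lambda_{\max}(A)-\lambda_{\min}(A)\le\beta^2+2\beta\|G\|_{\rm op}\le(M-2)/2.\tag{8}$$

Work in an eigenbasis of $A$. By phase invariance, the posterior mean of $uu^*$ is diagonal. Under the uniform prior, the squared moduli of the coordinates of $u$ are uniform on the simplex. Given the proportions of the other squared moduli, any one of them has posterior density proportional to $(1-t)^{M-2}e^{ct}$ on $[0,1]$. Under (8), we have $c\le(M-2)/2$.

The logarithmic derivative of this density is at most $-(M-2)/2$. The variable is therefore stochastically dominated by an exponential variable of mean $2/(M-2)$. So, under (8), the posterior mean of $u_ju_j^*$ is at most $2I/(M-2)$.

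Let $\hat P$ be the accepted projection, or $0$ if there is none. It depends only on $Y$, the features, and independent randomness. Hence

$$\mathbb E[u_j^*\hat Pu_j]\le\frac{2k}{M-2}+o_M(1).$$

Averaging over $j$ bounds the limiting ratio by $2\mu+o_M(1)$, which tends to $1600/\varepsilon^2$. $\square$

### A.4 Proof of Theorem 4.4

Without Assumption 3.2, bound (7) holds with no sign restriction on $b$. For $\gamma=1$ and $\varepsilon\ge2$, we have $b+\kappa\to1/\varepsilon-1/2\le0$, so (7) tends to zero. Accepting nothing attains zero.

Now suppose that the features are symmetric. Then $K_p=-K_p$. Also $\mathrm{OPT}\ge\mathbb E|X_1|/2$, so the conclusion of (5) holds with an extra factor $1/2$. The proof of the guarantee in Appendix A.3 applies, using case (b) of Proposition 4.2.

For the upper bound, multiply each candidate and background feature by an independent uniform sign. Second moments do not change. If $b\ge0$, a signed candidate has reward at most $r(b+\langle\pm v_i,v_J\rangle)$, so (7) still holds.

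For $\varepsilon\le1$, take $\gamma=1$. Then $b\ge0$, and (7) tends to $1-\varepsilon/2$. For $\varepsilon>1$, take $\sqrt\gamma=(1+\delta)/((1-\delta)\varepsilon)$. Then $b=0$, and (7) tends to $1/(1+\varepsilon^2)$. $\square$

### A.5 Proof of Theorem 5.1

Condition on exploration data for which $\mathcal E$ holds. By induction, Algorithm 2 reaches index $i$ with probability $1-\frac12\sum_{j<i}\mathbb E'[q_j(x_j)]$, independently of $x_i$. Its conditional expected payoff is therefore $\theta^\top\hat z/2$.

Fix the exploration features, and let $q_i(x_i)$ be the conditional probability, given $x_i$, that the prophet chooses $i$. These functions are feasible in (1), so $h_K(\theta)\ge\mathbb E'[\max_iX_i]$.

The set $K$ does not depend on the noise. Applying Lemma A.1 conditionally on the exploration features gives

$$\mathbb E[X_\tau]\ge\frac12\,\mathbb E\big[\mathbf 1_{\mathcal E}\max_iX_i\big]-\frac{\Delta_\ell}{4\sqrt{1-\delta}}.$$

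By (5), $\mathbb E[\mathbf 1_{\mathcal E^c}\max_iX_i]\le\zeta\sqrt L\|\theta\|\le(L\zeta/\lambda)\mathrm{OPT}$. The same proof applies to offline samples. $\square$

### A.6 Proof of Theorem 5.2

**The guarantee.** For $\varepsilon\le1$, use Theorem 5.1 and let $\delta\downarrow0$. For $\varepsilon>1$, apply Proposition 4.2 to the random set (1), which satisfies $\mathbb E[h_K(\theta)]\ge\mathrm{OPT}$. By Lemma A.2, the joint law of $(K,Y)$ is within $o(1)$ of the law required there. By (5), this costs $o(1)\mathrm{OPT}$. The rounding earns half the target's value, which gives $\psi(\varepsilon)/2$ as $\delta\downarrow0$.

**The exact upper bound.** Use the vectors and parameter of the first instance in Appendix A.3, with $\gamma=1$ and

$$r=(1-\delta)\Delta_\ell,\qquad 2b+\frac32=\frac{1+\delta}{(1-\delta)\varepsilon}.$$

Since $1/\varepsilon\ge3/2+\sqrt2$, we have $b\ge1/\sqrt2+\delta$, and all rewards are non-negative. Arrange the stages as follows.

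- The first $\lfloor\sqrt\ell\rfloor$ stages have the distribution $\mathcal D_x$ of that instance.
- Stage $n$ is the long shot with probability $p_0=\nu(b+1/2)/b$, and a uniform background feature otherwise.
- All other stages are uniform background features.

Assumption 3.1 holds with $L=1+\nu^2$ and $\lambda=(1-p_0)/d$. So $\Delta_\ell^2=(1+o_d(1))\sigma^2d^2/\ell$, as before.

The prophet may take the long shot when it appears and candidate $J$ otherwise. Thus

$$\mathrm{OPT}\ge r\big(2b+3/2-O(\nu)-o_n(1)\big).$$

For large $d$ and then large $n$, this is at least $\Delta_\ell/\varepsilon$.

In either setting, every candidate expires before stage $n$, after at most $\ell+\sqrt\ell$ observations. With probability tending to $1$, Lemma A.3 applies to these observations with $\Lambda=m\sigma^2/r^2$. Let $C$ be the event that a candidate is accepted. By Lemma A.4, its contribution to the average payoff is at most

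$$r\big((b+1/2)\,\mathbb P(C)+\delta+o_n(1)\big).$$

The event $C$ is independent of $x_n$. The contribution of $C^c$ is therefore at most

$$r\big((b+1/2)\,\mathbb P(C^c)+O(\nu)\big).$$

Adding the two bounds and taking limits, the ratio is at most

$$\lim_{\delta\downarrow0}\frac{b+1/2}{2b+3/2}=\frac12-\frac\varepsilon4.$$

**Large $\varepsilon$.** Use the Hermitian instance of Appendix A.3 with $r=2\Delta_\ell/\varepsilon$. Multiply every feature after stage $\lfloor\sqrt\ell\rfloor$ by $\mu$, and take $\lambda=\mu^2/(2d)$. We still have $\mathrm{OPT}/r\to1$.

The unscaled features expire after at most $\ell+\sqrt\ell$ observations, of which only $O(\sqrt\ell)$ are unscaled. With probability tending to $1$, Lemma A.3 applies with $\Lambda=2\lambda\ell$, and again $s^2=\Delta_\ell^2/(2d)$. Unscaled features therefore contribute at most $(2\mu+o_M(1)+o_n(1))r$ to the average payoff. Every other reward is at most $\mu r$. The limiting ratio is at most $3\mu+o_M(1)$, which tends to $2400/\varepsilon^2$. $\square$
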